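# On Learning Elementary Formal Systems with Short Axioms: Polynomial Time Learning of Context-Sensitive Languages from Equivalence and Predicate Provable Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakakibara gave a polynomial time algorithm that learns $k$-bounded extended simple formal systems from equivalence and predicate provable queries, as a step towards the context-sensitive languages. We reach that whole class with the same two kinds of queries. Our targets and hypotheses are length-bounded elementary formal systems with axioms of bounded length, which define exactly the context-sensitive languages. Given the predicates and letters of the target, the algorithm runs in time polynomial in the size of the target and the length of the longest counter-example, even when the target language is PSPACE-complete. It makes equivalence queries do the work of a parser.

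Assuming subexponentially secure pseudorandom functions computable in logarithmic space, we also show that each of four changes makes polynomial time learning impossible: replacing predicate provable queries by membership queries, replacing equivalence queries by random examples, allowing one long axiom, or allowing intersection axioms.

## 1 Introduction

We study how large a class of formal languages can be learned in polynomial time from a teacher who answers questions about the auxiliary concepts of a grammar. Angluin [2] learns $k$-bounded context-free grammars from equivalence and nonterminal membership queries. Sakakibara [13] carries her method over to $k$-bounded extended simple formal systems (ESFSs), where the second kind of query asks whether a ground atomic formula is provable. The aim announced in his subtitle is efficient learning of the context-sensitive languages.

The closest later result is due to Sakamoto, Hirata and Arimura [14]. With the same queries they learn hereditary elementary formal systems with bounded numbers of variable occurrences, premises and arguments. Distributional methods also reach formalisms beyond context-free grammars [18]. These algorithms work with pieces of the examples, and the string languages they learn are in P. Length-bounded elementary formal systems, which define all context-sensitive languages, have been studied for identification in the limit [4, 17], with no polynomial bound on the total time.

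The obstacle is the diagnosis of a counter-example. The algorithms of [2, 13] build a proof of the counter-example from the hypothesis and search it for a wrong axiom. For a context-sensitive hypothesis the proof may be exponentially long, and deciding whether it exists is PSPACE-complete.

We overcome this obstacle for *$k$-short* systems. These are the length-bounded systems in which each axiom has at most $k$ premises and a conclusion whose term has length at most $k$. For each $k\ge4$ they define exactly the context-sensitive languages. We show that, for each fixed $k\ge 4$, they are learnable in polynomial time in the model of [13], where the learner knows the predicates and letters of the target (Theorem 6). In terms of grammars, Kuroda normal form grammars with known nonterminals are learnable in polynomial time from equivalence queries and sentential form queries (Corollary 7). A layered version contains the theorem of [13] as a special case (Theorem 9).

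The algorithm bisects a proof that it never constructs. Given a counter-example of length $n$, it proposes a system that agrees with its hypothesis on shorter strings and uses every other input as workspace to compute one bit of the midpoint of the proof. Any reply of the teacher gives either that bit or a shorter counter-example. The bisection combines Shapiro's divide-and-query diagnosis [16] with Savitch's midpoints [15]. The use of queries as a computational oracle has a precedent in Bshouty et al. [5], where subset and superset queries replace an NP oracle.

It is thus the learner's time that is polynomial; the hard computation falls to the teacher. When hypotheses are arbitrary programs, such a bound can be vacuous, since the learner can postpone all its work into the hypothesis (see [7]). A context-sensitive hypothesis, however, has only $n$ cells on an input of length $n$, and the target may be far larger than $n$.

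Under a pseudorandomness assumption, Section 5 shows that the conditions of our theorem are needed. Predicate provable queries cannot be replaced by membership queries, nor equivalence queries by random examples. The exponent of the running time must grow linearly with $k$. Finally, the two features of ESFSs that short systems lack, long terminal strings and intersection, each destroy learnability when they are added without restriction.

## 2 Preliminaries

### 2.1 Grammars and Automata

Let $\Sigma$ be a nonempty terminal alphabet and $\epsilon$ the empty string. We write $\Sigma^{<n}$ and $\Sigma^{\ge n}$ for the strings of length less than $n$ and at least $n$.

A phrase-structure grammar is *noncontracting* if $|\alpha|\le|\beta|$ for each production $\alpha\to\beta$. A *linear bounded automaton* (LBA) is a nondeterministic one-tape Turing machine that stays within the cells of its input, the first and last of which are marked. Whether it accepts $\epsilon$ is stipulated separately. The *context-sensitive languages* are the languages accepted by LBAs.

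By Kuroda [8], those without $\epsilon$ are exactly the languages of noncontracting grammars, and right sides of length at most 2 suffice. The standard conversion of an LBA into such a grammar takes polynomial time.

### 2.2 Elementary Formal Systems and Languages

An *elementary formal system* (EFS) is a quadruple $E=(D,V,\Gamma,M)$. Here $D$ is a finite set of monadic predicates, $V$ is a set of variables, and $\Gamma\supseteq\Sigma$ is a finite set of *letters*. The letters outside $\Sigma$ are auxiliary. The set $M$ consists of finitely many *axioms*

$$Q(t)\leftarrow Q_1(t_1)\,\&\cdots\&\,Q_j(t_j)\qquad(j\ge0),\tag{1}$$

whose *terms* $t,t_1,\dots,t_j$ are strings over $\Gamma\cup V$. We identify axioms that differ only in the names of variables.

An *atom* is an expression $Q(v)$ with $v\in\Gamma^*$. Its length is $|v|$, and it is *empty* if $v=\epsilon$. An *instance* of an axiom results from substituting strings of $\Gamma^*$, possibly empty, for its variables.

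The *provable* atoms form the least set that contains the conclusion of an instance whenever it contains the premises. We put

$$L(E,P)=\{w\in\Sigma^*\mid P(w)\text{ is provable from }E\}.$$

The *size* of $E$ is $|D|+|\Gamma|$ plus the total number of symbols in its axioms.

## 3 Short Formal Systems

### 3.1 Restrictions of EFS

An axiom is *weakly reducing* if, in every instance, no premise is longer than the conclusion. It is *length-bounded* if, in every instance, the lengths of the premises add up to at most the length of the conclusion. These notions come from [4], where substitutions are nonerasing. In both cases every variable of a premise occurs in the conclusion.

We call the axiom (1) *$k$-short* if it is length-bounded, $|t|\le k$ and $j\le k$. An EFS has one of these properties if all its axioms do.

A $k$-short axiom contains at most $k+1$ occurrences of predicates, at most $2k$ occurrences of letters and variables, and at most $k$ distinct variables. So the number $N$ of $k$-short axioms over $D$ and $\Gamma$ satisfies

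$$N\le(|D|+|\Gamma|+k+1)^{3k+1}.$$

They are easy to list: an axiom is length-bounded iff the number of letters, and the number of occurrences of each variable, are at least as large in the conclusion as in all the premises together.

For comparison, in a *$k$-bounded ESFS* [13] the terms $t_1,\dots,t_j$ are variables, not necessarily distinct, and are precisely the variables of $t$. Both $j$ and the number of variable occurrences in $t$ are at most $k$. Such a system may contain long terminal strings and *intersection axioms* $Q(x)\leftarrow Q'(x)\,\&\,Q''(x)$. A short system has neither, but its premises need not be substrings of its conclusions.

**Example 1** Let $G$ be a noncontracting grammar with start symbol $S$ and right sides of length at most $k$. Take all symbols of $G$ as letters. Take the axiom $P(S)\leftarrow$ and, for each production $\alpha\to\beta$, the axiom

$$P(x\beta y)\leftarrow P(x\alpha y).$$

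This system is $(k+2)$-short, and $P(\gamma)$ is provable iff $\gamma$ is a sentential form of $G$. Its language is $L(G)$.

From now on $k\ge4$ is fixed unless stated otherwise. Constant factors may depend on $k$.

### 3.2 Goals

We replace the proof-DAGs of [13] by paths. Fix a $k$-short system $E$ and an integer $n\ge1$.

Each axiom has at most one instance with an empty conclusion, and the premises of that instance are empty. Hence forward chaining lists the provable empty atoms in polynomial time.

A *goal* is a list of nonempty atoms of total length at most $n$. The empty list is denoted $\square$. A *step* from a goal chooses an instance whose conclusion is the first atom of the goal and whose empty premises are all provable. It replaces that atom by the nonempty premises. Since $E$ is length-bounded, the result is a goal.

We write a goal in $n$ cells by concatenating its strings, tagging the first letter of each with its predicate, and padding with blanks. Let $\Delta=\Gamma\cup(D\times\Gamma)\cup\{\text{blank}\}$, and put

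$$c=\lceil\log_2|\Delta|\rceil,\qquad h=cn.$$

Each goal then has a binary *code* of length $h$.

**Lemma 1** *All atoms of a goal $g$ are provable iff $g$ reaches $\square$. In that case it does so in at most $2^h$ steps.*

*Proof.* If a step leads from $g$ to a goal of provable atoms, then the atoms of $g$ are provable. This gives one direction.

Conversely, choose proof trees for the atoms of $g\ne\square$. The instance at the root of the first tree gives a step to a goal whose atoms have proof trees of smaller total size. By induction $g$ reaches $\square$. A shortest path repeats no goal, and there are at most $2^h$ goals. Q.E.D.

**Lemma 2** *From $E$ one can construct, in time $(|D|+|\Gamma|)^{O(k)}$, a nondeterministic one-tape routine, independent of $n$, that works within the $n$ cells of a goal and whose possible results are exactly the results of one step.*

*Proof.* The tape has $k+2$ tracks over $\Delta$, each with a bounded number of pointer marks. The first track holds the goal.

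The routine chooses an axiom and guesses the values of its variables on the next $k$ tracks. It compares the resulting conclusion with the first atom, one symbol at a time. It then writes the nonempty premises on the last track, and checks each empty premise against the list of provable empty atoms, which is built into its transitions. Finally it appends the rest of the goal, copies the last track to the first, and clears the others. If a check fails, the computation is abandoned.

The control stores an axiom, a position in it, and a bounded number of symbols of $\Delta$. There are at most $N$ axioms and $|\Delta|^{O(k)}$ tape symbols, which gives the bound. Q.E.D.

### 3.3 Relation with Context-Sensitive Languages

Length-bounded systems are known to define the context-sensitive languages [4]. We need the following quantitative form of this fact.

**Proposition 3** *An LBA can be converted in polynomial time into a 4-short system with the same language. A $k$-short system can be converted into an LBA with the same language in time $(|D|+|\Gamma|)^{O(k)}$. Hence the $k$-short systems define exactly the context-sensitive languages.*

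*Proof.* Write a configuration of the LBA with one letter per cell. The letter records the tape symbol, the end marks, and the state if the head is there. A cell holding just an input symbol is written as that symbol. Take the following axioms:

- $A(xaby)\leftarrow A(xa'b'y)$ whenever a move changes adjacent cells $ab$ into $a'b'$;
- $A(xay)\leftarrow A(xa'y)$ whenever a stationary move changes $a$ into $a'$;
- $A(xay)\leftarrow$ whenever $a$ carries an accepting state;
- $P(axb)\leftarrow A(\acute a x\grave b)$ and $P(a)\leftarrow A(\hat a)$ for $a,b\in\Sigma$, where the accents supply the initial state and the end marks;
- $P(\epsilon)\leftarrow$ if $\epsilon$ is accepted.

For $w\ne\epsilon$, a proof of $P(w)$, read from its root, is an accepting computation on $w$, and conversely.

In the other direction, on a nonempty input $w$ the LBA forms the goal $(P(w))$, repeats the routine of Lemma 2, and accepts on reaching $\square$. It is correct by Lemma 1. It accepts $\epsilon$ iff $P(\epsilon)$ is provable. Q.E.D.

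## 4 The Learning Algorithm

Let $E_U=(D,V,\Gamma,M_U)$ be the unknown $k$-short system, let $s$ be its size, and let $L_U=L(E_U,P)$. The learner is given $k$, $D$, $\Gamma$, $\Sigma$ and $P$.

### 4.1 Types of Queries

An atom is *true* if it is provable from $E_U$, and *false* otherwise. A *predicate provable query* asks whether an atom is true. A *membership query* is the special case $P(w)$ with $w\in\Sigma^*$.

An *equivalence query* proposes a $k$-short system $H$ with terminal alphabet $\Sigma$. It may have predicates and auxiliary letters of its own. The teacher replies *yes* if $L(H,P)=L_U$. Otherwise the teacher returns an arbitrary *counter-example*, that is, a string in exactly one of the two languages.

We use polynomial time in the strict sense. At every moment, the time spent must be polynomial in $s$ and the length $\ell$ of the longest counter-example received so far.

### 4.2 Correctness, Incorrectness

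An axiom is *incorrect* if it has an instance with true premises and a false conclusion. No axiom of $M_U$ is incorrect.

A goal is *true* if all its atoms are true, and *false* otherwise. This can be tested with at most $n$ predicate provable queries.

### 4.3 The Learning Algorithm for Short Systems

Figure 1 shows the algorithm. It starts from all possible axioms and removes incorrect ones. The next two subsections describe its sub-procedures.

```
Algorithm LCS
Input  : k, D, Γ, Σ, P, and a teacher for E_U;
Output : a k-short system E with L(E,P) = L_U;

Let M be the set of all k-short axioms over D and Γ.
repeat
    Ask an equivalence query with E = (D, V, Γ, M).
    If the reply is yes, output E and halt.
    Let w be the counter-example.
    Call Diagnose(E, w). As long as it returns a shorter
        counter-example, call it again on that string.
    Remove from M the axiom that it finally returns.
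```

Figure 1: The learning algorithm LCS

### 4.4 Probe Procedure

Fix $E$ and $n\ge1$. A *question* is a tuple $(g,g',j,\pi)$, where $g,g'$ are goals, $0\le j\le h$, and $\pi$ is a bit string of length at most $h$. Its answer is *yes* iff there is a goal $g''$ such that

- the code of $g''$ begins with $\pi$,
- $g$ reaches $g''$ in at most $2^j$ steps, and
- $g''$ reaches $g'$ in at most $2^j$ steps.

**Lemma 4** *Given $E$, $n$ and a question, one equivalence query and at most one membership query yield either the answer to the question or a counter-example to $E$ of length less than $n$. The system proposed is 4-short and is constructed in time $(|D|+|\Gamma|+n)^{O(k)}$.*

*Proof.* We construct an LBA. It first compares the length of its input with $n$, counting in its control. On a shorter input it runs the LBA for $E$ from Proposition 3, and it treats $\epsilon$ as $E$ does.

On any other input it marks off the first $n$ cells and overwrites them with $g$. It applies the routine of Lemma 2 a nondeterministic number of times, at most $2^j$, and checks that the current code begins with $\pi$. It applies the routine at most $2^j$ more times, and accepts if the current goal is $g'$.

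The counter occupies one more track, with $c+1$ bits per cell. Writing or checking $g$, $g'$, $\pi$ and the initial counter value takes $O(n)$ further states. So the construction meets the time bound.

Proposition 3 converts this LBA into a 4-short system $H$ with

$$L(H,P)=\bigl(L(E,P)\cap\Sigma^{<n}\bigr)\cup\begin{cases}\Sigma^{\ge n}&\text{if the answer is yes,}\\ \emptyset&\text{otherwise.}\end{cases}\tag{2}$$

We propose $H$. There are three cases.

1. The teacher returns $v$ with $|v|<n$. Since $H$ and $E$ agree on $v$, it is a counter-example to $E$.
2. The teacher returns $v$ with $|v|\ge n$. The answer is yes iff $v\in L(H,P)$, that is, iff $v\notin L_U$. One membership query decides this.
3. The teacher replies yes. Fix any $a\in\Sigma$. The answer is yes iff $a^n\in L_U$. One membership query decides this. Q.E.D.

We call this procedure a *probe*.

### 4.5 Diagnosis Procedure

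The procedure Diagnose receives $E$ and a string $w\in L(E,P)-L_U$. Let $n=|w|$. Whenever a probe yields a shorter counter-example, Diagnose returns that string at once.

1. List the provable empty atoms in the order of forward chaining, and query them. If one is false, return the axiom that produced the first false one.
2. Put $g=(P(w))$ and $g'=\square$.
3. For $j=h-1,h-2,\dots,0$, do the following.
   - Start with $\pi=\epsilon$. Repeat $h$ times: probe $(g,g',j,\pi0)$, and append $0$ to $\pi$ if the answer is yes and $1$ otherwise.
   - Test the goal $g''$ with code $\pi$. If it is true, replace $g'$ by $g''$. Otherwise replace $g$ by $g''$.
4. Return an axiom that has an instance giving a step from $g$ to $g'$.

**Lemma 5** *Diagnose returns either an incorrect axiom of $E$ or a counter-example to $E$ shorter than $w$. It asks $O(|D|+h^2)$ queries and takes time $(s+\ell)^{O(k)}$.*

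*Proof.* In stage 1, the first false atom is derived from earlier atoms, which are true. So an axiom returned there is incorrect. If $w=\epsilon$, this case must occur. Otherwise, after stage 1, we have $n\ge1$ and every provable empty atom is true.

Suppose that no probe yields a shorter counter-example. We claim that at the start of round $j$ the goal $g$ is false, $g'$ is true, and $g$ reaches $g'$ in at most $2^{j+1}$ steps. For $j=h-1$ this follows from Lemma 1.

If the claim holds for $j$, then the question $(g,g',j,\epsilon)$ has the answer yes, and each extension of $\pi$ preserves that answer. So $\pi$ becomes the code of a goal $g''$ that is reached from $g$, and reaches $g'$, in at most $2^j$ steps each. Either replacement leaves a false goal that reaches a true goal in at most $2^j$ steps.

After the last round, a single step leads from the false goal $g$ to the true goal $g'$. All atoms of $g$ except the first occur in $g'$, so the first is false. For any instance giving this step, the nonempty premises occur in $g'$ and the empty premises are provable from $E$. Thus all its premises are true, and its axiom is incorrect.

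Such an instance is found by trying each axiom and each of the at most $(n+1)^k$ ways to cut the first atom along the term of the conclusion. Stage 3 makes $h^2$ probes and tests $h$ goals, with at most $n\le h$ queries per test. The bounds now follow from Lemma 4. Q.E.D.

### 4.6 Correctness and Time Complexity

We can now prove the main result.

**Theorem 6** *Let $k\ge4$ be fixed. Given the predicates and letters of any $k$-short system $E_U$, the algorithm LCS finds a $k$-short system with the same language, using equivalence and predicate provable queries. It is deterministic and runs in time $(s+\ell)^{O(k)}$. The languages of these targets are exactly the context-sensitive languages.*

*Proof.* Initially $M\supseteq M_U$. While this holds, every counter-example to $E$ lies in $L(E,P)-L_U$, whether it comes from the main loop or from a probe. So Lemma 5 applies to every call of Diagnose.

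Within one iteration the lengths of the counter-examples decrease strictly. After at most $\ell+1$ calls an incorrect axiom is therefore returned. It is not in $M_U$, so its removal preserves $M\supseteq M_U$.

At most $N=s^{O(k)}$ axioms can be removed. Hence the algorithm halts, and it does so only with a correct system. At any moment it has made at most $N(\ell+1)$ calls of Diagnose, which gives the time bound. The last assertion is Proposition 3. Q.E.D.

The output uses only the predicates and letters of the target. New ones occur only in the probes.

A *sentential form query* asks whether a string of terminals and nonterminals is derivable from the start symbol.

**Corollary 7** *Let $k\ge2$ be fixed. Given their alphabets and start symbol, noncontracting grammars with right sides of length at most $k$ are learnable in polynomial time from sentential form queries and equivalence queries that propose noncontracting grammars.*

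*Proof.* Apply LCS to the system of Example 1, starting from $P(S)\leftarrow$ and the axioms of all possible productions. The proof of Theorem 6 needs only $M\supseteq M_U$, and every $E$ now represents a grammar. The LBA of a probe rejects $\epsilon$, so it can be converted into a noncontracting grammar in polynomial time. Q.E.D.

**Corollary 8** *For fixed $k\ge4$, the $k$-short systems with one predicate and no auxiliary letters are learnable in polynomial time from membership queries and equivalence queries that propose arbitrary $k$-short systems. Some of these targets define PSPACE-complete languages.*

*Proof.* Here every predicate provable query is a membership query. For the second assertion, apply Example 1 to a Kuroda grammar for the true quantified Boolean formulas, and regard all letters as terminal. Q.E.D.

The method can be combined with that of [13]. Call a system *$k$-layered* if its predicates are divided into *lower* and *upper* ones, with $P$ upper, so that

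- an axiom with a lower conclusion is $k$-short and has only lower premises, and
- an axiom with an upper conclusion has the form allowed in a $k$-bounded ESFS.

With no lower predicates, this is just a $k$-bounded ESFS.

**Theorem 9** *For fixed $k\ge4$, the $k$-layered systems are learnable in polynomial time from predicate provable queries and equivalence queries that propose $k$-layered systems, given the letters and the two sets of predicates.*

*Proof.* We use Lemmas 10–12 of [13]. For a $k$-bounded ESFS hypothesis and target, they process a counter-example $w$ in polynomial time, querying only atoms on substrings of $w$. They produce either an axiom of the hypothesis that is not in the target, or a set of $k$-bounded candidate axioms containing a target axiom that the hypothesis lacks.

Start with all possible lower axioms and no upper ones. Goals and questions refer to the lower layer.

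To make a probe, use Proposition 3 and the construction of Lemma 4 to add two new lower predicates. The first, $R$, defines $\Sigma^{<n}$. The second, $R'$, defines $\Sigma^{\ge n}$ or $\emptyset$ according to the answer. Add the upper axioms $P'(x)\leftarrow P(x)\,\&\,R(x)$ and $P'(x)\leftarrow R'(x)$. The new letters do not affect the old atoms, since every variable of a premise occurs in the conclusion. So $P'$ defines the language (2), and we propose this system with the names $P$ and $P'$ exchanged.

Given a counter-example $w$, run stage 1 of Diagnose on the lower layer. Next consider each lower atom $A$ on a nonempty substring of $w$. Probe $((A),\square,h,\epsilon)$ to see whether $A$ is provable, and query it. A shorter counter-example restarts this work. If some $A$ is provable and false, run stages 2–4 with $A$ in place of $P(w)$. If stage 1 or stage 4 returns an axiom, remove it and ask the next equivalence query.

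Otherwise the lower atoms on substrings of $w$ are provable exactly when true. In both hypothesis and target, imagine the lower layer replaced by these true atoms as facts. This gives two ESFSs and changes no atom on a substring of $w$. Apply the cited lemmas to them. The facts are common to both, so the outcome concerns an upper axiom. Remove the offending axiom, or add the candidates with upper conclusions.

No target axiom is ever removed. So candidates are added at most $|M_U|$ times, polynomially many each time, and every other iteration removes an axiom. The total time is polynomial. Q.E.D.

## 5 Limits of Polynomial Time Learning

The impossibility results of this section are conditional on the following assumption.

**Assumption PRF** *There are a polynomial $p$ and distributions $\mathcal F_n$ on functions $\{0,1\}^n\to\{0,1\}$ with two properties. Each function in the support of $\mathcal F_n$ has a deterministic branching program with at most $p(n)$ nodes. Circuits of size $2^{n^2}$ that read the whole truth table distinguish $\mathcal F_n$ from a uniformly random function only with advantage $o(1)$.*

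This is the form of pseudorandomness used by Razborov and Rudich [12]. It follows from any subexponentially secure pseudorandom function computable in logarithmic space, by taking the key polynomially longer than the input. The functions of Naor and Reingold [10] qualify if the decisional Diffie–Hellman problem is subexponentially hard.

Cryptographic limits on learning go back to [6, 9], and Angluin and Kharitonov [3] prove them for context-free grammars with membership queries. We must also deal with hypotheses that cannot be evaluated in polynomial time, and with a teacher who exposes every predicate.

In this section $\Sigma=\{0,1\}$, and the targets have no auxiliary letters. Learners may be randomized, with success probability $2/3$, and may use arbitrary weakly reducing systems as hypotheses.

### 5.1 Register Systems and Mock Teachers

For $z\in\{0,1\}^r$, let $z[\nu:=a]$ be $z$ with its $\nu$th bit set to $a$. A *register system* defines the least subsets of $\{0,1\}^r$ closed under finitely many rules of the following forms, each holding for all $z$:

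- (R1) $Q(z)$;
- (R2) $Q(z[\nu:=b])\leftarrow Q'(z[\nu:=a])$;
- (R3) $Q(z)\leftarrow Q'(z)\,\&\,Q''(z)$.

A rule (R2) with $a=b$ copies into $Q$ the elements of $Q'$ with $z_\nu=a$. Two such rules copy all of $Q'$.

**Lemma 10** *A register system can be converted into an EFS that is larger by a factor $O(r)$ and whose predicates depend only on $r$ and the names of the sets. Rules (R3) become intersection axioms, and all other axioms are 2-short. Every predicate provable query either has an answer determined by $r$ alone or amounts to one test "$z\in Q$?".*

*Proof.* The axioms $U_0(\epsilon)\leftarrow$ and $U_{j+1}(ax)\leftarrow U_j(x)$, for $j<r$, make $U_j$ define $\{0,1\}^j$. For each set $Q$ take predicates $Q^1,\dots,Q^r$ with the axioms $Q^{\nu+1}(xa)\leftarrow Q^\nu(ax)$, reading $r+1$ as $1$. Translate the three forms of rules as

$$Q^1(x)\leftarrow U_r(x),\qquad Q^\nu(bx)\leftarrow Q'^{\,\nu}(ax),\qquad Q^1(x)\leftarrow Q'^{\,1}(x)\,\&\,Q''^{\,1}(x).$$

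By induction on proofs, in both directions, $Q^\nu$ defines exactly the strings $z_\nu\cdots z_rz_1\cdots z_{\nu-1}$ with $z\in Q$. Q.E.D.

The language of such a target is that of $P^1$, for a designated set $P$.

A *locked family* specifies, for every large $m$, numbers $n\in\{m,3m\}$ and $r\le5m$, a randomly chosen *key* $u$ (possibly unused), and the following objects.

1. For each $f:\{0,1\}^n\to\{0,1\}$, a language $L_f\subseteq\{0,1\}^r$. For uniform $f$, no fixed set equals $L_f$ with probability more than $2^{-2^m}$.
2. For each $f$ in the support of $\mathcal F_n$, a target $E_{f,u}$ of size polynomial in $m$ that defines $L_f$. Its predicates do not depend on $f$ or $u$.
3. A procedure that uses only $u$ and the truth table of $f$, runs in time $2^{O(m)}$, and either answers a predicate provable query or raises an *alarm*. Its answers are right for $E_{f,u}$ whenever that target is defined.

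The *mock teacher* handles predicate provable queries by this procedure, and stops at an alarm. It answers an equivalence query with the least string of length $r$ on which the hypothesis and $L_f$ differ. If there is none, it stops with *success*. The final output of the learner is tested for success in the same way.

Let $T$ be the learner's time bound for these targets and for counter-examples of length $r$. The run is cut off after $T$ steps of the learner.

**Lemma 11** *If a polynomial time algorithm learns all targets of a locked family, then for uniformly random $f$ it causes an alarm with probability at least $2/3-o(1)$.*

*Proof.* For $f$ drawn from $\mathcal F_n$, the mock run is an initial part of a run with a legitimate teacher, and all its counter-examples have length $r$. So it ends in an alarm or a success with probability at least $2/3$.

The experiment can be carried out in time $2^{O(m\log m)}$. Indeed, consider a weakly reducing hypothesis of size at most $T$. An instance with a conclusion of length at most $r$ is determined by its axiom, its conclusion, and the position of the term that covers each letter of the conclusion. There are $(T+1)^{O(r)}$ such instances. Forward chaining over them decides all atoms of length at most $r$.

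Fixing the key and the coins turns the experiment into a circuit of size less than $2^{n^2}$ on the truth table. By Assumption PRF, an alarm or a success therefore has probability at least $2/3-o(1)$ for uniform $f$ as well.

Only $2^{m^{O(1)}}$ hypotheses can be written in $T$ steps. By condition 1, success has probability $o(1)$ for uniform $f$. Q.E.D.

### 5.2 Weaker Teachers and Longer Axioms

The next three propositions share one construction. Let $n=m$, and write $z=wy$ with $|w|=m$. Unless stated otherwise, $|y|=m$. Put

$$L_f=\{wy\mid f(w)=1\}.$$

Pad a branching program for $f$ to $p(m)$ nodes with fixed names, and take a set $Q_v$ for each node $v$. For each edge from $v$ to $v'$ labelled $w_\nu=a$, copy into $Q_{v'}$ the elements of $Q_v$ with $w_\nu=a$. Copy the set of the accepting node into $P$. Add rules (R2) from $P$ to itself that change any bit of $y$.

It remains to supply an *entrance*, which puts $\{0,1\}^m\times Y$ into the set $Q_{\rm start}$, for some nonempty $Y$. Then $P=L_f$, and every $Q_v$ is contained in $\{0,1\}^m\times Y$.

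The mock teacher answers tests on $P$ from the truth table. To a test "$wy\in Q_v$?" it answers no if $y\notin Y$, and it raises an alarm if $y\in Y$.

**Proposition 12** *Under Assumption PRF, the 2-short systems are not learnable in polynomial time from equivalence and membership queries.*

*Proof.* Use (R1) as the entrance. A membership query never concerns a set $Q_v$, so no alarm occurs. This contradicts Lemma 11. Q.E.D.

**Proposition 13** *Under Assumption PRF, the following hold for learning from equivalence and predicate provable queries.*

1. *Systems consisting of 2-short axioms and one axiom $Q(xu)\leftarrow Q'(x)$, with $u$ an arbitrary terminal string, are not learnable in polynomial time.*
2. *For $k\ge4$, the $k$-short systems are not learnable in time $O((s+\ell)^{k-2})$.*

*Proof.* For part 1, choose $u\in\{0,1\}^m$ uniformly. Use the entrance $Q^1_{\rm start}(xu)\leftarrow U_m(x)$, so that $Y=\{u\}$. Until an alarm, the run coincides with the run in which all tests on the $Q_v$ are answered no. That run is independent of $u$. So an alarm has probability at most $T/2^m=o(1)$, contrary to Lemma 11.

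For part 2, fix $e\ge2$ such that the common construction has size at most $m^e$ for large $m$ whenever $|y|\le m$. Let $d=\lceil e\log_2m\rceil$ and $|y|=(k-1)d$.

For each bit string $v$ with $|v|\le d$, define a predicate $C_v$ with language $\{v\}$, using $C_\epsilon(\epsilon)\leftarrow$ and $C_{av}(ax)\leftarrow C_v(x)$. Choose $u=u_1\cdots u_{k-1}$ uniformly, with $|u_i|=d$. Use the $k$-short entrance

$$Q^1_{\rm start}(xx_1\cdots x_{k-1})\leftarrow U_m(x)\,\&\,C_{u_1}(x_1)\,\&\cdots\&\,C_{u_{k-1}}(x_{k-1}).$$

The size of the target and $r$ are both $O(2^d)$, so $T=O(2^{(k-2)d})$. As before, an alarm has probability at most $T/2^{(k-1)d}=o(1)$. Q.E.D.

An exact learner is usually converted into a learner from random examples by testing its hypotheses on a sample. This requires evaluating the hypotheses, and no substitute exists here.

**Proposition 14** *Under Assumption PRF, no polynomial time algorithm learns 2-short systems to error $1/4$ under the uniform distribution on $\{0,1\}^r$ from labelled random examples and predicate provable queries.*

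*Proof.* Suppose that one does. Let $\psi$ be a satisfiable 3-CNF formula in $y_1,\dots,y_m$, with $O(m^3)$ clauses.

Let $R_0=\{0,1\}^{2m}$. For each literal of the $j$th clause, copy into $R_j$ the elements of $R_{j-1}$ that satisfy it. Copy the last of these sets into $Q_{\rm start}$. Then $Y$ is the set of satisfying assignments of $\psi$. Tests on the $R_j$ are answered directly from $\psi$.

Let the mock teacher supply random examples, and let success mean that the output has error at most $1/4$. For uniform $f$, the error of a fixed hypothesis is the average of $2^m$ independent variables in $[0,1]$ with mean $1/2$. By Hoeffding's inequality it is at most $1/4$ with probability at most $\exp(-2^m/8)$.

So the proof of Lemma 11 applies, and an alarm has probability at least $2/3-o(1)$ for uniform $f$. This holds for every sequence of satisfiable formulas, and hence uniformly in $\psi$.

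Now omit the final test, and draw the values of $f$ only when they are needed. The run takes polynomial time, and an alarm exhibits a satisfying assignment. Hence NP = RP, and NP has polynomial size circuits [1].

Having a branching program with at most $p(n)$ nodes is an NP property of a truth table. It therefore has circuits of size $2^{O(n)}$. These accept every function from $\mathcal F_n$ and almost no random function, contrary to Assumption PRF. Q.E.D.

### 5.3 Intersection Axioms

Bisection succeeds because a goal separates a proof with only $n$ atoms. Intersection axioms remove this property. We show that they can hide a computation from every efficient learner, although all predicates can be queried and no axiom is long.

The construction uses a pyramid, a standard hard graph for pebbling and for locating a faulty inference (see [11]). We label its nodes so that the learner can descend from the top by only one row per query.

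**Theorem 15** *Under Assumption PRF, systems consisting of 2-short axioms and intersection axioms are not learnable in polynomial time from equivalence and predicate provable queries, even with arbitrary weakly reducing hypotheses.*

*Proof.* We construct a locked family in which alarms are unlikely.

*The language.* Let $n=3m$, $r=5m$ and $W=2^m$. Write $z=(w,t,i,\xi,y)$ with five fields of $m$ bits, and read $t,i$ as integers. The key $u$ is uniform in $\{0,1\}^m$. For $t+i<W$ define strings of $m$ bits by

$$\begin{aligned}\sigma(w,0,i)&=f(w,i,0)\,f(w,i,1)\cdots f(w,i,m-1),\\ \sigma(w,t,i)&=\sigma(w,t-1,i)\oplus\sigma(w,t-1,i+1)\qquad(t\ge1).\end{aligned}$$

*Row $t$* consists of the values $\sigma(w,t,i)$ for all $w$ and $i$. Put

$$X=\{z\mid t+i<W,\ \xi=\sigma(w,t,i)\},\tag{3}$$

and let $L_f$ be the complement in $\{0,1\}^r$ of $X\cap\{t=W-1\}$. Thus $L_f$ and row $W-1$ determine each other.

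Fix $w$, $t\le W-2$ and $i<W-t$. The entries of row $t$ for this $w$ correspond bijectively to the pair consisting of $\sigma(w,t,i)$ and the entries of row $t+1$ for this $w$. Different values of $w$ use disjoint parts of $f$. So for uniform $f$ every row is uniform, which gives condition 1 of a locked family. Moreover,

$$\sigma(w,t,i)\text{ is uniform and independent of all rows above }t.\tag{4}$$

*Equations for false atoms.* We specify the complements of the sets of a register system, with one equation for each. Three forms are available:

- (S1) $A=C\cap A_1\cap\dots\cap A_j$, where $j\ge0$ and $C$ is a subcube, that is, a set defined by fixing some bits (possibly none);
- (S2) $A=A_1\cup A_2$;
- (S3) $A=A_1[\nu:=a]$, meaning $\{z\mid z[\nu:=a]\in A_1\}$.

For (S1), copy each complement $\bar A_l$ into $\bar A$. For each bit fixed by $C$, also copy into $\bar A$ the strings with the opposite bit, from a full set defined by (R1). The form (S2) is one rule (R3). The form (S3) is two rules (R2), with $b=0,1$.

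The least sets closed under the rules form a fixed point, so their complements satisfy the equations. This remains true when the equations are recursive.

A Boolean circuit with negations only at its inputs translates into one equation per literal and per gate. We call the resulting sets *public* if the circuit depends only on $m$.

*Row 0.* Define $K=\{z\mid t=0,\ y=u\}$ by a single equation (S1). From the branching program for $f$, obtain a circuit for the condition $\xi=\sigma(w,0,i)$, with negations only at its inputs. Pad it to a fixed polynomial number of gates. Translate it, replacing each literal by its intersection with $K$. Call $K$ and the sets so obtained *locked*. They are all contained in $K$.

Let $B_m$ be a copy of the output set, and for $1\le j\le m$ put

$$B_{j-1}=B_j[y_j:=0]\cup B_j[y_j:=1].$$

With $X$ as in (3), we then have

$$B_j=\{z\in X\mid t=0,\ y_1\cdots y_j=u_1\cdots u_j\}.\tag{5}$$

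*The higher rows.* With arithmetic modulo $W$, let

$$\varphi_0(z)=(w,t-1,i,y,y),\qquad\varphi_1(z)=(w,t-1,i+1,\xi\oplus y,y).$$

Each map is a composition of $O(m)$ assignments $z_\nu:=\gamma(z)$, where $\gamma$ has a public circuit of polynomial size. (To add or subtract 1, update the bits from the most significant downwards.) The inverse image of a set $A$ under one assignment is

$$\bigl(A[\nu:=0]\cap\{\gamma=0\}\bigr)\cup\bigl(A[\nu:=1]\cap\{\gamma=1\}\bigr).\tag{6}$$

Thus polynomially many equations express

$$\begin{aligned}Y_m&=\{t\ge1,\ t+i<W\}\cap\varphi_0^{-1}(X)\cap\varphi_1^{-1}(X),\\ Y_{j-1}&=Y_j[y_j:=0]\cup Y_j[y_j:=1]\qquad(1\le j\le m),\\ X&=B_0\cup Y_0.\end{aligned}$$

We claim that every solution satisfies (3) and

$$Y_j=\{z\in X\mid t\ge1,\ y_1\cdots y_j\text{ is a prefix of }\sigma(w,t-1,i)\}.\tag{7}$$

We use induction on $t$. No $Y_j$ has an element with $t=0$, so there $X$ agrees with $B_0$. For $t\ge1$, the induction hypothesis shows that $z\in Y_m$ iff

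$$t+i<W,\qquad y=\sigma(w,t-1,i),\qquad \xi\oplus y=\sigma(w,t-1,i+1).$$

Given the first two conditions, the third says that $\xi=\sigma(w,t,i)$. The equations for the $Y_j$ release the bits of $y$ one at a time, and the claim follows.

Let $P$ be the register set whose complement is $X\cap\{t=W-1\}$. Lemma 10 gives a target $E_{f,u}$ of the required form with language $L_f$. Its predicates do not depend on $f$ or $u$.

*The mock teacher.* Call $X$, the $B_j$, the $Y_j$ and the locked sets *principal*. Every predicate provable query reduces to at most one membership test on a principal set, by a rule independent of $f$ and $u$. Indeed, public sets need no test, and (S3) passes on one test. In (6), the known value $\gamma(z)$ selects the only test that matters.

The mock teacher answers tests on $X$, $B_j$ and $Y_j$ from (3), (5) and (7), in time $2^{O(m)}$. On a locked set it answers "not a member" if $y\ne u$, and raises an alarm if $y=u$. This completes the locked family.

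*The probability of an alarm.* Let $f$ be uniform, and let $m$ be so large that $T<W-1$. We compare the mock teacher with a *blind teacher*, who answers equivalence queries in the same way.

Suppose that the $q$th predicate provable query reduces to a test of $z=(w,t,i,\xi,y)$. The blind teacher answers truthfully if the set is $X$ or some $Y_j$ and $t\ge W-q$. In all other cases it answers "not a member".

The blind run does not depend on $u$. Its equivalence queries use only row $W-1$, and its $q$th answer to a predicate provable query uses only rows $W-q-1$ and above. So the string $z$ in its $q$th query is determined by the learner's coins and the rows $W-q$ and above.

The mock teacher can treat this query differently only if

- $y=u$, or
- $t<W-q$, $t+i<W$ and $\xi=\sigma(w,t,i)$.

In the blind run the first event has probability at most $2^{-m}$. By (4), so does the second.

Hence, except with probability at most $2T/2^m$, the two runs coincide and no alarm is raised. This contradicts Lemma 11. Q.E.D.

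## 6 Concluding Remarks

Equivalence and predicate provable queries suffice to learn every context-sensitive language in polynomial time, when the teacher's system has short axioms and its predicates and letters are known. The learner need not be able to parse its hypotheses. Each counter-example tells it how much workspace a probe may use, and the teacher can withhold the result of a probe only by giving a shorter counter-example.

Long terminal strings and intersection, which are harmless in [13], remain harmless in a layer above the context-sensitive predicates (Theorem 9). Under Assumption PRF, neither can be mixed freely with short axioms (Proposition 13 and Theorem 15).

Two questions remain. Our probes introduce new predicates and letters, and we do not know whether a polynomial time learner can confine all its equivalence queries to those of the target. It would also be interesting to determine exactly which recursive uses of intersection, between those of Theorems 9 and 15, preserve learnability.

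## References

[1] L. Adleman. Two theorems on random polynomial time. In *Proceedings of IEEE FOCS '78*, pages 75–83, 1978.

[2] D. Angluin. *Learning k-bounded context-free grammars.* RR 557, YALEU/DCS, 1987.

[3] D. Angluin and M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 50:336–355, 1995.

[4] S. Arikawa, T. Shinohara, and A. Yamamoto. Learning elementary formal systems. *Theoretical Computer Science*, 95:97–113, 1992.

[5] N. H. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, and C. Tamon. Oracles and queries that are sufficient for exact learning. *Journal of Computer and System Sciences*, 52:421–433, 1996.

[6] O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *Journal of the ACM*, 33:792–807, 1986.

[7] C. Gyurik and V. Dunjko. *Exponential separations between classical and quantum learners.* arXiv:2306.16028, 2023.

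[8] S.-Y. Kuroda. Classes of languages and linear-bounded automata. *Information and Control*, 7:207–223, 1964.

[9] M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41:67–95, 1994.

[10] M. Naor and O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *Journal of the ACM*, 51:231–262, 2004.

[11] R. Raz and P. McKenzie. Separation of the monotone NC hierarchy. *Combinatorica*, 19:403–435, 1999.

[12] A. A. Razborov and S. Rudich. Natural proofs. *Journal of Computer and System Sciences*, 55:24–35, 1997.

[13] Y. Sakakibara. *On learning elementary formal systems: Towards an efficient learning for context-sensitive languages.* Technical Report TR-472, ICOT, 1989.

[14] H. Sakamoto, K. Hirata, and H. Arimura. Learning elementary formal systems with queries. *Theoretical Computer Science*, 298:21–50, 2003.

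[15] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4:177–192, 1970.

[16] E. Y. Shapiro. *Algorithmic Program Debugging.* MIT Press, 1983.

[17] T. Shinohara. Rich classes inferable from positive data: Length-bounded elementary formal systems. *Information and Computation*, 108:175–186, 1994.

[18] R. Yoshinaka. General perspective on distributionally learnable classes. In *Proceedings of the 14th Meeting on the Mathematics of Language*, pages 87–98, 2015.
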